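# Monotone Lipschitz extension of variational inequality operators in Hilbert spaces: an exact criterion and its complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a necessary and sufficient condition for an operator on an arbitrary subset of a real Hilbert space to have a monotone, or strongly monotone, extension to the whole space with a prescribed Lipschitz constant. The condition is an infinite family of quadratic inequalities, indexed by finite electrical networks with complex admittances. In the monotone case, real networks determine the best constant within a factor of 10. We also show that the criterion cannot be made much simpler. On compact convex subsets of $\ell_2$, no test on a bounded number of points decides whether a monotone Lipschitz extension exists. For finite sets, with the dimension part of the input, this question is coNP-complete. Moreover, monotone Lipschitz operators have no dimension-free semidefinite interpolation conditions of polynomial size, even if any fixed factor may be lost in the Lipschitz constant.

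**Keywords:** variational inequality, monotone operator, Lipschitz extension, interpolation conditions, performance estimation, electrical network

**MSC:** 47H05, 49J40, 54C20, 65K15, 90C22

## 1 Introduction

Throughout, $H$ is a real Hilbert space. Given a closed convex set $C\subset H$ and an operator $A:C\to H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,z-x^*\rangle\ge0\qquad(z\in C).\tag{1}$$

The standard hypothesis is that $A$ is monotone and Lipschitz continuous. Although (1) involves only the values of $A$ on $C$, methods that save projections evaluate $A$ elsewhere. Jolaoso, Taiwo, Alakoya and Mewomo [1], building on the subgradient extragradient method of Censor, Gibali and Reich [2], take $A:C\to H$ and begin each iteration with

$$u_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad w_n=P_C(u_n-\mu_nAu_n),$$

where $u_n$ need not lie in $C$. The reflected gradient method of Malitsky [3],

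$$x_{n+1}=P_C\big(x_n-\lambda A(2x_n-x_{n-1})\big),$$

has the same feature. The argument in [1] uses monotonicity only between points of $C$, so a Lipschitz extension such as $A\circ P_C$ serves its purpose. The argument in [3] uses monotonicity outside $C$ as well. To pass from one setting to the other, one needs an extension that keeps both properties.

Each property can be kept separately, by the theorems of Kirszbraun [4] and Minty [5]. Gradients of smooth convex functions, given together with function values, also have an exact two-point extension criterion [6, 7]. However, Ryu, Taylor, Bergeling and Giselsson [8] found a monotone $L$-Lipschitz operator on three points with no monotone $L$-Lipschitz extension.

This failure matters for the comparison of algorithms. The performance estimation method [7, 9] computes the exact worst case of an algorithm by semidefinite programming, provided that one knows which finite data extend to an operator of the given class. Such criteria are called interpolation conditions. For extragradient-type methods one uses the two-point inequalities as a relaxation, see [10]. Rubbens, Hendrickx and Taylor [11] obtained stronger necessary conditions by studying extension to one additional point. To our knowledge, no necessary and sufficient condition has been given. This leads to the following question.

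*Which operators on a subset of $H$ extend to monotone $L$-Lipschitz operators on $H$, and how simple can a criterion for this be?*

We prove the following results.

1. An extension exists exactly when one explicit inequality holds for every finite network with admittances in a certain sector (Theorem 3.2). The set and the dimension are arbitrary, no constant is lost, and strong monotonicity is included.
2. Networks with real weights determine the best constant of a monotone extension within a factor of 10 (Theorem 3.6). Consequently, an operator that is monotone and $L$-Lipschitz on the $r$-neighbourhood of a bounded convex set $C$ extends from $C$ with constant $L(10+4\operatorname{diam}C/r)$. The order of this bound is optimal.
3. For finite sets we find the only obstruction to a monotone Lipschitz extension of a monotone operator (Theorem 3.9). In unbounded dimension, deciding extendability is coNP-complete, and semidefinite interpolation conditions must have superpolynomial size (Theorem 3.11). The last statement needs no complexity-theoretic assumption.
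4. There is a non-extendable operator on a compact convex subset of $\ell_2$ whose restriction to the convex hull of any $k$ points extends with constant $8+\log^2k$ (Example 4.3).

Two ideas come from elsewhere. Treating extension by duality and averaging along a Markov chain goes back to Ball's work on Lipschitz maps [12]. The saddle point property used in Theorem 3.2 is a discrete form of the variational principle of Cherkaev and Gibiansky for complex conductivities [13].

## 2 Preliminaries

Let $E\subset H$ be nonempty and let $A:E\to H$. We write $t_+=\max\{t,0\}$ and

$$d(p,q)=\langle Ap-Aq,p-q\rangle .$$

**Definition 2.1.** For $\mu\ge0$, the operator $A$ is *$\mu$-monotone* if $d(p,q)\ge\mu\|p-q\|^2$ for all $p,q\in E$. It is *monotone* if this holds with $\mu=0$. We denote by $\operatorname{ext}(A)\in[0,\infty]$ the infimum of the Lipschitz constants of its monotone extensions $H\to H$.

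For a finitely supported $\sigma:E\to\mathbb R$ and a finitely supported probability vector $\lambda$ on $E$, put

$$x(\sigma)=\sum_p\sigma_p\,p,\qquad u(\sigma)=\sum_p\sigma_p\,Ap,\qquad v(\lambda)=\sum_{\{p,q\}}\lambda_p\lambda_q\,d(p,q).$$

Sums over $\{p,q\}$ run over unordered pairs of distinct elements.

**Definition 2.2.** A *network over $E$* consists of a finite vertex set $V$, a nonempty set $\partial V\subset V$ of *terminals*, which are points of $E$, and a complex weight $\kappa_e$ for each pair $e=\{a,b\}\subset V$. We require that the weights lie in a closed sector with vertex $0$ and opening less than $\pi$. We also require that every nonterminal vertex be joined to a terminal by a path of nonzero weights. The network is *real* if its weights are nonnegative, and we then write $c_e$ for them.

Extend the inner product to a complex **bilinear** form $(\cdot,\cdot)$ on $H+iH$. Orient each pair arbitrarily. For functions on $V$, write

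$$\nabla_ez=z_a-z_b,\qquad \mathcal E(z,w)=\sum_e\kappa_e(\nabla_ez,\nabla_ew),\qquad \mathcal E(z)=\mathcal E(z,z).$$

A function $z$ is *harmonic* if $\sum_b\kappa_{\{a,b\}}(z_a-z_b)=0$ at every nonterminal vertex $a$. Equivalently,

$$\mathcal E(z,w)=0\quad\text{whenever } w|_{\partial V}=0.\tag{2}$$

If a scalar harmonic function $h$ vanishes on $\partial V$, then (2), applied to its complex conjugate, gives $\sum\kappa_e|\nabla_eh|^2=0$. The two requirements in Definition 2.2 force $h=0$. Hence every function on $\partial V$ has a unique harmonic extension.

Let $h_p$ be the harmonic extension of the indicator of the terminal $p$. The *effective weights* of the network are

$$\kappa^*_{pq}=-\mathcal E(h_p,h_q)\qquad(p\ne q).$$

They depend only on the weighted graph and its choice of terminal vertices. Since $\sum_ph_p=1$, harmonic functions satisfy

$$\mathcal E(z,w)=\sum_{\{p,q\}\subset\partial V}\kappa^*_{pq}\,(z_p-z_q,w_p-w_q).\tag{3}$$

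In a real network, $h_p\ge0$ by the maximum principle, and $c^*_{pq}=\sum_bc_{\{p,b\}}h_q(b)\ge0$.

We shall use the following known results.

**Lemma 2.3** (Minty [5]). *If $B:H\to H$ is monotone and continuous, then $I+tB$ is bijective for every $t>0$.*

**Lemma 2.4** (Fan, Glicksberg and Hoffman [14]). *Let $f_1,\dots,f_k$ be real concave functions on a convex set. If they are not all positive at any one point, then some convex combination of them is nonpositive everywhere.*

A set has a *semidefinite description of size $r$* if it is a linear image of an affine section of the cone of positive semidefinite $r\times r$ matrices. The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M_{ij}=\operatorname{tr}(X_iY_j)$ for some positive semidefinite $r\times r$ matrices $X_i,Y_j$.

**Lemma 2.5** (see [15]). *Let $\mathcal S$ have a semidefinite description of size $r$. If $G_i\in\mathcal S$ and the linear functionals $\varphi_j$ are nonnegative on $\mathcal S$, then the matrix $(\varphi_j(G_i))$ has psd rank at most $r+1$.*

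**Lemma 2.6** ([16, 17]). *Let $k\ge3$ be odd, $b\ge1$ and $N\ge2k$. Consider the matrix with rows indexed by the $k$-subsets $S$ of $\{1,\dots,N\}$, columns indexed by $s\in\{\pm1\}^N$, and entries*

$$b\Big(\sum_{j\in S}s_j\Big)^2-1 .$$

*Its psd rank is at least $c(k,b)(N/\log N)^{(k-1)/4}$, where $c(k,b)>0$.*

Lemma 2.6 combines two theorems. Grigoriev [16] constructed a linear functional on the functions on $\{\pm1\}^k$ that maps $1$ to $1$, maps $(\sum s_j)^2$ to $0$, and is nonnegative on squares of polynomials of degree at most $(k-1)/2$. So the nonnegative function $f=b(\sum s_j)^2-1$ has sum-of-squares degree at least $k+1$. Lee, Raghavendra and Steurer [17] proved that if a nonnegative $f$ has sum-of-squares degree $D+2$, then the matrix $(f(s|_S))_{S,s}$ has psd rank at least $c(f)(N/\log N)^{D/4}$.

## 3 Main results

Fix $0\le\mu<L$ and set $\zeta=\mu+i\sqrt{L^2-\mu^2}$. We combine the Lipschitz and monotonicity inequalities into the complex number

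$$D(p,q)=L^2\|p-q\|^2-\|Ap-Aq\|^2+2\zeta\big(d(p,q)-\mu\|p-q\|^2\big).$$

Call a network *admissible* if all its weights satisfy

$$\ell_e:=\operatorname{Re}\kappa_e\ge0,\qquad m_e:=2\operatorname{Re}(\zeta\kappa_e)\ge0.$$

For $\mu=0$ this says that the weights lie in the closed fourth quadrant. Since $\zeta\notin\mathbb R$, every pair $(\ell_e,m_e)$ comes from exactly one $\kappa_e$. For $x,u:V\to H$, put

$$\Psi(x,u)=\sum_e\ell_e\big(L^2\|\nabla_ex\|^2-\|\nabla_eu\|^2\big)+\sum_em_e\big(\langle\nabla_eu,\nabla_ex\rangle-\mu\|\nabla_ex\|^2\big).$$

We begin with a duality lemma.

**Lemma 3.1.** *Suppose that, for every admissible network over $E$ and every $x:V\to H$ with $x_p=p$ on $\partial V$, there is $u:V\to H$ with $u_p=Ap$ on $\partial V$ and $\Psi(x,u)\ge0$. Then $A$ has a $\mu$-monotone $L$-Lipschitz extension to $H$.*

*Proof.* Fix $p_0\in E$. Let $V\subset H$ be a finite set containing $p_0$, let $\partial V=V\cap E$, and let $x_a=a$. On the affine space of maps $u:V\to H$ that agree with $A$ on $\partial V$, consider the concave functions

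$$L^2\|a-b\|^2-\|u_a-u_b\|^2,\qquad \langle u_a-u_b,a-b\rangle-\mu\|a-b\|^2\qquad(\{a,b\}\subset V).\tag{4}$$

We claim that for each $\varepsilon\in(0,1)$ some $u$ makes all of them greater than $-\varepsilon$. Otherwise Lemma 2.4 gives $\ell_e,m_e\ge0$ with $\Psi(x,u)\le-\varepsilon$ for all $u$. The vertices connected to $\partial V$ by nonzero weights, together with $\partial V$, form an admissible network. On it, choose $u$ by the hypothesis. On the other vertices put $u=\mu x$. Then $\Psi(x,u)\ge0$, a contradiction.

Now consider the product

$$\prod_{a\in H}\big\{w\in H:\|w-Ap_0\|^2\le L^2\|a-p_0\|^2+1\big\},$$

which is compact when each factor has the weak topology. For given $(V,\varepsilon)$, take the elements that agree with $A$ on $V\cap E$ and make all the functions (4) at least $-\varepsilon$. They form a closed set. This set is nonempty, because a map supplied by the claim can be continued by $Ap_0$ outside $V$. These sets decrease as $V$ grows and $\varepsilon$ decreases, so they have a common point. That point is the required extension. ∎

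We can now prove the main theorem.

**Theorem 3.2.** *Let $E$ be a nonempty subset of a real Hilbert space $H$, let $A:E\to H$, and let $0\le\mu<L$. Then $A$ has a $\mu$-monotone $L$-Lipschitz extension to $H$ if and only if*

$$\operatorname{Re}\sum_{\{p,q\}\subset\partial V}\kappa^*_{pq}\,D(p,q)\ge0\tag{5}$$

*for every admissible network over $E$.*

*Proof.* The map $(x,u)\mapsto z=i(u-\zeta x)$ is a real-linear bijection of $H\times H$ onto $H+iH$. Since $\zeta^2=2\mu\zeta-L^2$,

$$(z,z)=L^2\|x\|^2-\|u\|^2+2\zeta\big(\langle u,x\rangle-\mu\|x\|^2\big).$$

Hence $\Psi(x,u)=\operatorname{Re}\mathcal E(z)$ on every admissible network.

Let $z^*=i(u^*-\zeta x^*)$ be the harmonic extension of $p\mapsto i(Ap-\zeta p)$. By (3), the left side of (5) equals $\Psi(x^*,u^*)$. By (2), whenever $\xi,\eta:V\to H$ vanish on $\partial V$,

$$\Psi(x^*+\xi,u^*+\eta)=\Psi(x^*,u^*)+\Psi(\xi,\eta).\tag{6}$$

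The definition of $\Psi$ also gives

$$\Psi(0,\eta)\le0\le\Psi(\xi,\mu\xi).\tag{7}$$

Suppose that $B$ is a $\mu$-monotone $L$-Lipschitz extension. Every term of $\Psi(x^*,B\circ x^*)$ is nonnegative, and $B\circ x^*-u^*$ vanishes on $\partial V$. Thus (6) and (7) give

$$\Psi(x^*,u^*)\ge\Psi(x^*,B\circ x^*)\ge0 .$$

Conversely, suppose that (5) holds. Given $x$ as in Lemma 3.1, put $u=u^*+\mu(x-x^*)$. Then $u=A$ on $\partial V$, and (6) and (7) give $\Psi(x,u)\ge\Psi(x^*,u^*)\ge0$. Lemma 3.1 now supplies the extension. ∎

**Remark 3.3.**

(i) If all weights lie on one ray, so do the effective weights, and (5) follows from the two-point inequalities. This explains why the Lipschitz property and monotonicity can each be extended separately. When different arguments are mixed, an effective weight can leave the admissible sector (Example 4.1).

(ii) Let $\mathcal K_n(L)$ be the set of Gram matrices of tuples $(x_1,\dots,x_n,Bx_1,\dots,Bx_n)$, where $B$ is a monotone $L$-Lipschitz operator on some Hilbert space. Inequality (5) is linear in the Gram matrix. Hence $\mathcal K_n(L)$ is exactly the cone of positive semidefinite matrices that satisfy all the inequalities (5) with $\mu=0$ and terminals labelled $1,\dots,n$. Repeated points cause no difficulty. The necessity proof does not use distinctness, and one-edge networks force equal points to have equal values.

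From now on $\mu=0$. We next pass to real networks, where positivity makes estimates easier. In a real network, $\bar x$ and $\bar u$ denote the harmonic extensions of $p\mapsto p$ and $p\mapsto Ap$. By (3),

$$\mathcal E(\bar x,\bar u)=\sum_{\{p,q\}}c^*_{pq}\,d(p,q).\tag{8}$$

**Definition 3.4.** Let $L,K>0$. We say that $A$ has property $W(L,K)$ if every real network over $E$ satisfies

$$\sum_ec_e\big(\|\nabla_e\bar u\|-L\|\nabla_e\bar x\|\big)_+^2\le K\,\mathcal E(\bar x,\bar u).\tag{9}$$

**Lemma 3.5.** *Let $B$ be a monotone $L$-Lipschitz extension of $A$ to a set $U\supset E$. Fix a real network and $t>0$. Suppose that $\eta:V\to H$ vanishes on $\partial V$ and that*

$$\bar x_a+t\eta_a\in U,\qquad B(\bar x_a+t\eta_a)=\bar u_a-\eta_a\qquad(a\in V).\tag{10}$$

*Then $t\,\mathcal E(\eta)\le\mathcal E(\bar x,\bar u)$, and this network satisfies (9) with $K=(1+tL)^2/t$.*

*Proof.* Monotonicity on each edge and (2) give

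$$0\le\mathcal E(\bar x+t\eta,\bar u-\eta)=\mathcal E(\bar x,\bar u)-t\,\mathcal E(\eta).$$

The Lipschitz inequality gives $\|\nabla_e\bar u\|-L\|\nabla_e\bar x\|\le(1+tL)\|\nabla_e\eta\|$. Take positive parts, square and sum. ∎

**Theorem 3.6.** *Let $A:E\to H$ and $L,K>0$.*

*(i) If $A$ has a monotone $L$-Lipschitz extension $B:H\to H$, then $A$ has property $W(L,4L)$. Moreover, every finitely supported probability vector $\lambda$ on $E$ satisfies*

$$\|Bx(\lambda)-u(\lambda)\|^2\le4L\,v(\lambda).\tag{11}$$

*(ii) If $A$ has property $W(L,K)$, then it has a monotone $(6L+K)$-Lipschitz extension to $H$.*

*In particular, $w=\inf\{L:A\text{ has }W(L,4L)\}$ satisfies $w\le\operatorname{ext}(A)\le10w$.*

*Proof.* (i) Take $t=1/L$. By Lemma 2.3 we may define $\eta$ by

$$\bar x_a+t\eta_a=(I+tB)^{-1}(\bar x_a+t\bar u_a).$$

Then $\eta$ vanishes on $\partial V$ and satisfies (10), so Lemma 3.5 gives $W(L,4L)$.

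For (11), use the star whose centre $o$ is joined to each $p$ in the support of $\lambda$ with weight $\lambda_p$. Here $\bar x_o=x(\lambda)$, $\bar u_o=u(\lambda)$ and $c^*_{pq}=\lambda_p\lambda_q$. Lemma 3.5 gives $\|\eta_o\|^2\le Lv(\lambda)$, and (10) gives $\|B\bar x_o-\bar u_o\|\le2\|\eta_o\|$.

(ii) Put $R=4L+K$ and $M=R+2L$. We verify the hypothesis of Lemma 3.1 with $M$ in place of $L$. Let $\ell,m$ and $x$ be given. Work in the real network with weights $c_e=m_e+2R\ell_e$, and set

$$\xi=x-\bar x,\qquad u=\bar u+L\xi .$$

Then $\xi$ vanishes on $\partial V$. Write

$$X_e=\|\nabla_ex\|,\qquad U_e=\|\nabla_eu\|,\qquad \delta_e=(\|\nabla_e\bar u\|-L\|\nabla_e\bar x\|)_+ .$$

The triangle and Cauchy–Schwarz inequalities give

$$(U_e-LX_e)_+^2\le\big(\delta_e+2L\|\nabla_e\xi\|\big)^2\le R\big(\delta_e^2/K+L\|\nabla_e\xi\|^2\big).$$

We use this together with (2), (9) and the elementary bound $(U-LX)_+^2\ge U^2-2LUX$ for $U,X\ge0$. The result is

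$$\mathcal E(x,u)=\mathcal E(\bar x,\bar u)+L\,\mathcal E(\xi)\ge\frac1R\sum_ec_e(U_e-LX_e)_+^2\ge2\sum_e\ell_e\big(U_e^2-2LU_eX_e\big).$$

Since $m_e=c_e-2R\ell_e$, it follows that

$$\sum_em_e\langle\nabla_eu,\nabla_ex\rangle\ge2\sum_e\ell_e\big(U_e^2-MU_eX_e\big).$$

Adding $\sum_e\ell_e(M^2X_e^2-U_e^2)$ gives $\Psi(x,u)\ge\sum_e\ell_e(MX_e-U_e)^2\ge0$. ∎

**Corollary 3.7.**

*(i) Let $C$ be convex, with diameter $\Delta\in(0,\infty)$, and let $r>0$. If $A$ is monotone and $L$-Lipschitz on $\{z:\operatorname{dist}(z,C)\le r\}$, then $\operatorname{ext}(A|_C)\le L(10+4\Delta/r)$.*

*(ii) Let $A=J+F$ on $E$, where $J:H\to H$ is linear, $\|J\|\le L$, and $\|Fp-Fq\|^2\le Kd(p,q)$ for all $p,q\in E$. Then $\operatorname{ext}(A)\le6L+K$.*

*Proof.* (i) Put $t=r/(L(\Delta+r))$. In a real network over $C$, we have $\bar x_a\in C$ and $\|\bar u_a-A\bar x_a\|\le L\Delta$. Hence $\eta\mapsto\bar u_a-A(\bar x_a+t\eta)$ is a contraction of the closed ball of radius $L(\Delta+r)$ about $0$ into itself. Its fixed point $\eta_a$ satisfies (10), and is zero when $a$ is a terminal. Since $tL<1$, Lemma 3.5 gives $W(L,4L(1+\Delta/r))$. Apply Theorem 3.6(ii).

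(ii) The harmonic extension of $F$ is $\bar u-J\bar x$. By (3) and (8), the left side of (9) is at most

$$\mathcal E(\bar u-J\bar x)=\sum_{\{p,q\}}c^*_{pq}\|Fp-Fq\|^2\le K\,\mathcal E(\bar x,\bar u).$$

Apply Theorem 3.6(ii) again. ∎

For finite sets we need a finer way to verify (9).

**Lemma 3.8.** *Let $A$ be monotone. Suppose that every finitely supported $\sigma:E\to\mathbb R$ with $\sum_p\sigma_p=0$ satisfies*

$$\big(\|u(\sigma)\|-L\|x(\sigma)\|\big)_+^2\le K\sum_{\{p,q\}}d(p,q)\min\{|\sigma_p|,|\sigma_q|\}^2.\tag{12}$$

*Then $A$ has property $W(L,K)$.*

*Proof.* Apply (12) on each edge $e$ with $\sigma_p=\nabla_eh_p$. In view of (8), it suffices to prove that

$$\sum_ec_e\min\{|\nabla_eh_p|,|\nabla_eh_q|\}^2\le c^*_{pq}\qquad(p\neq q).\tag{13}$$

An edge of weight $c$ may be replaced by two consecutive edges of weights $c/s$ and $c/(1-s)$, where $0<s<1$. Harmonic functions then extend to the new vertex by linear interpolation, and neither side of (13) changes. Subdivide in this way every edge on which $h_p-h_q$ changes sign, placing the new vertex at the zero.

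Now let $w=\min\{h_p,h_q\}$. On each edge of nonzero weight, $w$ agrees at both ends with $h_p$ or at both ends with $h_q$. Therefore the left side of (13) is at most $\mathcal E(w)$, and $\mathcal E(h_p-w,h_q-w)=0$. Since $w$ vanishes on $\partial V$, (2) turns this identity into $\mathcal E(w)=-\mathcal E(h_p,h_q)=c^*_{pq}$. ∎

Call a subset of $E$ *null* if $d(p,q)=0$ for all its points $p,q$. Let $\sigma$ be finitely supported on a null set, with zero sum. Then $\sigma$ is a multiple of a difference of two probability vectors with $v=0$. By (11), if $A$ has a monotone $L$-Lipschitz extension, then

$$\|u(\sigma)\|\le L\|x(\sigma)\|.\tag{14}$$

**Theorem 3.9.** *A monotone operator on a finite set $E$ has a monotone Lipschitz extension to $H$ if and only if, on each null subset of $E$, it agrees with an affine map.*

*Proof.* If an extension exists, (14) shows that $A$ preserves every affine dependence within a null set. So $A$ agrees with an affine map there.

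Conversely, for each null set $Z$ choose a continuous affine map $T_Z$ that agrees with $A$ on $Z$, and let $J_Z$ be its linear part. Given $\sigma$ with zero sum, let $s$ be the largest value of $\min\{|\sigma_p|,|\sigma_q|\}$ over the pairs with $d(p,q)>0$. Put $s=0$ if there is no such pair. The set $Z=\{p:|\sigma_p|>s\}$ is null, and

$$u(\sigma)=J_Zx(\sigma)+\sum_{p\notin Z}\sigma_p(Ap-T_Zp).$$

There are finitely many null sets, so $\|u(\sigma)\|\le L\|x(\sigma)\|+K's$ with $L,K'$ independent of $\sigma$. The positive values of $d$ are bounded away from zero, so (12) holds for some $K$. Apply Lemma 3.8 and Theorem 3.6(ii). ∎

This obstruction can encode a hard combinatorial problem. Let $w\in\mathbb Z^N\setminus\{0\}$ and $\Lambda=2\|w\|^2$. Take orthonormal vectors $e_*,e_0,e_1,\dots,e_N$ and $f_{j\tau}$, where $1\le j\le N$ and $\tau=\pm1$. Define $4N+2$ points and an operator $A_w$ by

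$$\begin{aligned}
p_0&=0,& A_wp_0&=0,\\
q_0&=\Lambda(e_1+\dots+e_N),& A_wq_0&=e_*,\\
p_{j\tau}&=\Lambda f_{j\tau},& A_wp_{j\tau}&=-f_{j,-\tau},\\
q_{j\tau}&=\Lambda f_{j\tau}+\Lambda e_j+\tau w_je_0,\qquad& A_wq_{j\tau}&=-f_{j,-\tau}.
\end{aligned}$$

Call two points *opposite* if they have the same index $j\geq1$ and different signs $\tau$. Then $d=2\Lambda$ on opposite pairs and $d=0$ on all other pairs. For $s\in\{\pm1\}^N$, put

$$\sigma^s=\delta_{q_0}-\delta_{p_0}+\sum_{j=1}^N\big(\delta_{p_{js_j}}-\delta_{q_{js_j}}\big),$$

where $\delta_p$ is the indicator of $p$. The support of $\sigma^s$ contains no opposite pair, and

$$x(\sigma^s)=-\langle w,s\rangle e_0,\qquad u(\sigma^s)=e_*.\tag{15}$$

**Lemma 3.10.** *If $\langle w,s\rangle=0$ for some $s\in\{\pm1\}^N$, then $\operatorname{ext}(A_w)=\infty$. Otherwise $A_w$ has a monotone $13$-Lipschitz extension.*

*Proof.* The first assertion follows from (14) and (15).

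For the second, let $\sigma$ have zero sum. For each $j$, choose $s_j$ so that $y_j:=\sigma(q_{j,-s_j})$ satisfies $|y_j|\le|\sigma(q_{js_j})|$. Put

$$r_j=\sigma(q_0)+\sigma(q_{j,1})+\sigma(q_{j,-1}).$$

The $e_j$-coordinate of $x(\sigma)$ is $\Lambda r_j$, and its $e_0$-coordinate is

$$\sum_jw_js_j\big(r_j-\sigma(q_0)-2y_j\big).$$

Since $|\langle w,s\rangle|\ge1$ and $\|w\|/\Lambda\le1/2$, we obtain

$$|\sigma(q_0)|\le\tfrac32\|x(\sigma)\|+2\|w\|\|y\|.$$

Comparison of the $f$-coordinates gives $\|u(\sigma)\|\le|\sigma(q_0)|+\|x(\sigma)\|/\Lambda$. As $\Lambda\ge2$,

$$\big(\|u(\sigma)\|-2\|x(\sigma)\|\big)_+^2\le2\Lambda\|y\|^2=\sum_jd(q_{j,1},q_{j,-1})\,y_j^2 .$$

Thus (12) holds with $L=2$ and $K=1$. Apply Lemma 3.8 and Theorem 3.6(ii). ∎

**Theorem 3.11.**

*(i) Given finitely many rational points and rational values in a Euclidean space whose dimension is part of the input, it is coNP-complete to decide whether they have a monotone Lipschitz extension. It is NP-hard even to distinguish $\operatorname{ext}(A)=\infty$ from $\operatorname{ext}(A)\le1$.*

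*(ii) Fix $\alpha\ge1$. Suppose that, for each $n$, the set $\mathcal S_n$ has a semidefinite description of size $r_n$ and*

$$\mathcal K_n(1)\subset\mathcal S_n\subset\mathcal K_n(\alpha).$$

*Then $r_n/n^\beta\to\infty$ for every $\beta>0$.*

*Proof.* (i) By Theorem 3.9, non-extendability is certified by a pair with $d<0$ or by a null set on which the data are not affine. Either certificate can be checked in polynomial time by linear algebra. So the problem is in coNP.

Deciding whether $\langle w,s\rangle=0$ for some sign vector is the NP-complete problem PARTITION [18]. By Lemma 3.10, the map $w\mapsto A_w/13$ is a polynomial reduction that proves both hardness assertions.

(ii) Multiplying the operator values by $13$ acts linearly on Gram matrices. We may therefore assume that $\mathcal K_n(13)\subset\mathcal S_n\subset\mathcal K_n(13\alpha)$. Let $N=\lfloor(n-2)/4\rfloor$, and label $4N+2$ of the indices as the points above.

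Let $\mathcal S'$ consist of the matrices in $\mathcal S_n$ for which $d=0$ on every labelled pair that is not opposite. These are linear equations, so $\mathcal S'$ also has a description of size $r_n$. By (14), the linear functionals

$$\varphi_s=(13\alpha)^2\|x(\sigma^s)\|^2-\|u(\sigma^s)\|^2\qquad(s\in\{\pm1\}^N)$$

are nonnegative on $\mathcal S'$.

Fix an odd $k\ge3$. For a $k$-subset $S$ of $\{1,\dots,N\}$, let $G_S$ be the Gram matrix of the data $A_w$, where $w$ is the indicator vector of $S$. Any unlabelled indices repeat $p_0$. Since $k$ is odd, Lemma 3.10 gives $G_S\in\mathcal S'$. By (15),

$$\varphi_s(G_S)=(13\alpha)^2\Big(\sum_{j\in S}s_j\Big)^2-1 .$$

Lemmas 2.5 and 2.6 now give $r_n+1\ge c\,(N/\log N)^{(k-1)/4}$ for large $n$, with $c>0$ depending only on $k$ and $\alpha$. Since $k$ is arbitrary, the assertion follows. ∎

## 4 Examples

**Example 4.1** (A three-point inequality). Let $\mu=0$ and $L=1$. Join three terminals to one centre with weights $-i,-i,1$. For a star, $\kappa^*_{pq}=\kappa_p\kappa_q/\sum_r\kappa_r$. Hence

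$$\kappa^*_{12}=-\frac{1+2i}5,\qquad \kappa^*_{13}=\kappa^*_{23}=\frac{2-i}5 .$$

Write $P_{jk}=\|p_j-p_k\|^2-\|Ap_j-Ap_k\|^2$ and $d_{jk}=d(p_j,p_k)$. Then (5) reads

$$P_{12}\le4d_{12}+2(P_{13}+P_{23}+d_{13}+d_{23}).$$

The points $(1,0),(-1,0),(0,0)$, with values $(0,1),(0,1),(0,0)$, satisfy all the two-point inequalities and violate this one.

**Example 4.2** (The order in Corollary 3.7(i) is optimal). Let $C=[-1,1]\times[0,1]$, let $0\le r\le1$, and put

$$A(s,y)=\big(s(y+r),\,-s^2/2\big).$$

The Jacobian shows that $A$ is monotone and $5$-Lipschitz on the $r$-neighbourhood of $C$. Let $\lambda$ be uniform on $(\pm1,0)$. Then $v(\lambda)=r$ and $\|Ax(\lambda)-u(\lambda)\|=1/2$. By (11),

$$\operatorname{ext}(A|_C)\ge\frac1{16r}.$$

For $r=0$, this polynomial monotone operator on a rectangle has no monotone Lipschitz extension.

**Example 4.3** (No test on a bounded number of points). *There are a compact convex set $C\subset\ell_2$ and a monotone Lipschitz operator $A:C\to\ell_2$ such that $\operatorname{ext}(A)=\infty$, while*

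$$\operatorname{ext}(A|_Q)\le8+\log^2k$$

*whenever $Q$ is the convex hull of $k$ points of $C$.*

The construction uses the approximate linearity of entropy, an idea familiar from Ribe's work [19]. For $n\ge15$, let

$$\Sigma_n=\Big\{y\in\mathbb R^n:\ y_j\ge\frac1{2n},\ \sum_jy_j=1\Big\},\qquad C_n=\{(2ny,0):y\in\Sigma_n\}\subset\mathbb R^{n+1}.$$

With logarithms of vectors taken coordinatewise, define

$$A_n(2ny,0)=\Big(\frac{\log y}{2n},\ \sum_jy_j\log y_j\Big).$$

For two points given by $y,y'\in\Sigma_n$, put $y^t=y'+t(y-y')$. Then

$$d=\langle\log y-\log y',y-y'\rangle=\int_0^1\sum_j\frac{(y_j-y_j')^2}{y^t_j}\,dt .$$

*Upper bound.* Let $\nu$ be the mean of $k$ points of $\Sigma_n$. On their convex hull, $y_j\le k\nu_j$. Since $t\log^2t\le1$ on $(0,1]$, it follows there that

$$\sum_jy_j\log^2(y_j/\nu_j)\le1+\log^2k .\tag{16}$$

The linear map $J_n(z,s)=(0,\langle\log\nu,z\rangle/(2n))$ has norm at most $\sqrt n\log(2n)/(2n)\le1$. Put $F_n=A_n-J_n$. Its last coordinate is $\sum_jy_j\log(y_j/\nu_j)$, whose increment from $y'$ to $y$ is

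$$\int_0^1\sum_j(y_j-y'_j)\log(y^t_j/\nu_j)\,dt .$$

By Cauchy–Schwarz and (16), the square of this increment is at most $(1+\log^2k)d$. We also have $\|\log y-\log y'\|^2\le2nd$. Therefore, on the hull,

$$\|F_np-F_nq\|^2\le(2+\log^2k)\,d(p,q).\tag{17}$$

*Lower bound.* Let $\lambda$ be uniform on the $n$ vertices of $C_n$. Distinct vertices have $d=\log(n+1)$, so $v(\lambda)\le\frac12\log(n+1)$. The last coordinate of $u(\lambda)-A_nx(\lambda)$ equals

$$\frac{n+1}{2n}\log(n+1)-\log2\ge\frac14\log(n+1).$$

By (11), $\operatorname{ext}(A_n)\ge\log(n+1)/32$.

*The direct sum.* Choose $\varepsilon_n>0$ with $\varepsilon_n(\|z\|+\|A_nz\|)\le2^{-n}$ on $C_n$. In $\bigoplus_n\mathbb R^{n+1}\cong\ell_2$, put

$$C=\prod_n\varepsilon_nC_n,\qquad A\big((\varepsilon_nz_n)_n\big)=(\varepsilon_nA_nz_n)_n .$$

The set $C$ is compact and convex. Inequality (17) is preserved by this scaling and by direct sums, so Corollary 3.7(ii) gives the stated bound on each $Q$. Taking $k=2$ shows that $A$ is monotone and $9$-Lipschitz.

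An extension of $A$, restricted to a translate of the $n$th summand and projected onto that summand, gives after rescaling an extension of $A_n$ with no larger constant. Hence $\operatorname{ext}(A)=\infty$.

**Example 4.4** (Barycentres do not suffice on general sets). By (11), a monotone $L$-Lipschitz extension forces

$$\|u(\lambda)-u(\lambda')\|\le L\|x(\lambda)-x(\lambda')\|+2\sqrt{Lv(\lambda)}+2\sqrt{Lv(\lambda')}\tag{18}$$

for all probability vectors $\lambda,\lambda'$. This condition involves arbitrarily many points, so one might hope that it could replace (9). However, *for arbitrarily large $n$ there are monotone operators on $n$ points that satisfy (18) with an absolute constant $L$ and have $\operatorname{ext}(A)\ge c\log n$, where $c>0$ is absolute.*

*The network.* Let $T\ge2$ be an integer. By [20], there is a $200$-regular graph $G$ with girth greater than $2T$ and at most $e^{O(T)}$ vertices. Give it an Eulerian orientation. Split each vertex $g$ into $g^+$ and $g^-$, which carry its outgoing and incoming edges respectively. This gives a $100$-regular graph $G'$ of girth greater than $2T$. Call its vertex set $\Omega$, and let $n=|\Omega|$.

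Give weight $1$ to the edges of $G'$ and to the *links* $\{g^+,g^-\}$, and let $\Delta$ be the resulting graph Laplacian on $\Omega$. Join each $a\in\Omega$ to its own terminal with weight $1/T$. Index the terminals by $\Omega$. The vector $h(a)=(h_p(a))_p$ then equals $(I+T\Delta)^{-1}\delta_a$. Put $\sigma_g=h(g^+)-h(g^-)$.

*Claim.* There is an absolute constant $C_0$ such that every $\sigma=\sum_g\beta_g\sigma_g$ satisfies

$$\|\beta\|_2+T\|\sigma\|_2\le C_0\|\sigma\|_1 .\tag{19}$$

To prove this, put $\phi=T\sigma$, so that

$$\Delta\phi+\sigma=\sum_g\beta_g(\delta_{g^+}-\delta_{g^-}).\tag{20}$$

Since $\|\Delta\|\le202$, it suffices to bound $\|\phi\|_2$ when $\|\sigma\|_1=1$.

Regard the differences of $\phi$ along the edges of $G'$ as a flow on $G$. Its $\ell_1$ norm is at most $100T$, and by (20) its divergence has $\ell_1$ norm at most $1$. Decompose it into weighted simple paths, of total weight at most $1$, and weighted cycles, all following the direction of the flow. Cut these into as few arcs of at most $T$ edges as possible. Every cycle is longer than $2T$, so the arcs have total weight at most $1+2(100T)/T=201$.

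By the girth condition, the union of two arcs is a forest. Two arcs therefore diverge at most once and merge at most once. Now take all pairs of edges along which the flow leaves a common vertex, or enters a common vertex, and sum the products of their flow values. By the preceding observation this sum is at most $201^2$.

Let $j(a)$ be the third largest absolute flow value on the edges of $G'$ at $a$. Among three edges carrying flow at a vertex, two have the same direction. Hence $\|j\|_2\le201$.

Let $\psi=|\phi|$, and let $M$ be the adjacency matrix of $G'$. At least $98$ neighbours $b$ of $a$ satisfy $\psi(b)\ge\psi(a)-j(a)$. Thus $98\psi\le M\psi+98j$. Closed walks of length $2T$ in $G'$ lie in trees, so $\|M^T\delta_a\|_2^2\le\binom{2T}{T}100^T\le20^{2T}$. Since $\|\psi\|_1=T$, we get $\|M^T\psi\|_2\le20^TT$. If $\|\psi\|_2\ge1$, the spectral theorem gives

$$\|M\psi\|_2\le\|M^T\psi\|_2^{1/T}\|\psi\|_2^{1-1/T}\le40\|\psi\|_2 .$$

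Then $58\|\psi\|_2\le98\cdot201$, which proves the claim.

*The operator.* By (19), the $\sigma_g$ are linearly independent. Let $Y$ be their span and $P$ the orthogonal projection onto $Y^\perp$. Define a linear map $\Theta$ by $\Theta(\sum\beta_g\sigma_g)=\beta$ and $\Theta|_{Y^\perp}=0$. With $\Lambda=C_0\sqrt n$, (19) gives

$$\|\Theta\sigma\|_2\le C_0\|\sigma\|_1+\Lambda\|P\sigma\|_2\qquad(\sigma\in\mathbb R^\Omega).$$

Place the terminal $p$ at $(\Lambda P\delta_p,\delta_p,0)$, and give it the value $(0,\delta_p,\Theta\delta_p)$. Then $d=2$ on all pairs, so $v(\lambda)=1-\|\lambda\|_2^2$. For $\sigma=\lambda-\lambda'$ we have

$$\|u(\sigma)\|\le2\|x(\sigma)\|+C_0\|\sigma\|_1$$

and

$$\tfrac12\|\sigma\|_1^2\le\|\sigma\|_1\le2-2\langle\lambda,\lambda'\rangle\le\|x(\sigma)\|^2+v(\lambda)+v(\lambda').$$

Hence (18) holds with an absolute constant.

On each of the $n/2$ links, $\|\nabla\bar u\|\ge1$, while $\|\nabla\bar x\|=\|\sigma_g\|_2\le2C_0/T$ by (19). Comparing the energy of $h_p$ with that of the indicator of its terminal gives

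$$\mathcal E(\bar x,\bar u)=\sum_p\mathcal E(h_p)\le n/T .$$

If a monotone $L'$-Lipschitz extension exists, Theorem 3.6(i) therefore yields

$$(1-2C_0L'/T)_+^2\le8L'/T .$$

So $L'$ is at least a fixed positive multiple of $T$, and hence of $\log n$.

## 5 Concluding remarks

(i) Theorem 3.2 determines, with the exact constant, when the operator of a variational inequality may be assumed monotone and Lipschitz on the whole Hilbert space. Examples 4.2 and 4.3 show that this is a genuine restriction even for compact convex feasible sets. Analyses that use monotonicity only on the feasible set, such as those in [1, 2, 21], therefore apply to a strictly larger class of Lipschitz problems.

(ii) The inequalities (5) form a complete set of interpolation conditions for performance estimation. By Theorem 3.11(ii), no dimension-free semidefinite formulation of polynomial size can replace them, even with auxiliary variables and a fixed loss in the Lipschitz constant. Smooth convex minimization, where two-point conditions suffice, is different in this respect. The theorem concerns descriptions of the whole class; a small relaxation may still be tight for a particular algorithm.

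(iii) Our extensions come from a compactness argument, and we give no procedure for evaluating them. The lower bounds of Theorem 3.11 use unbounded dimension. The sets in Example 4.4 are finite, and we do not know whether (18) implies extendability for monotone operators on convex subsets of an infinite-dimensional Hilbert space.
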